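# A Short Proof That Lazy Crowds Reveal Nothing About the Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit metric learning from preference comparisons under the ideal point model. Wang, So, and Vinayak showed that for generic items in $\mathbb{R}^d$, a crowd answering at most $d$ comparisons per user cannot rule out any Mahalanobis distance. We prove this theorem at full strength in one paragraph, with no auxiliary lemma or rank computation. We then show that its genericity hypothesis is also necessary. Finally, we give a short, self-contained proof of their companion guarantee for recombining subspace metrics, with an explicit constant and without the logarithmic factor in $d$.

## 1 Introduction

A viewer who prefers one film to another tells us something about which films resemble their favorite. In the ideal point model (Coombs, 1950), items are points of $\mathbb{R}^d$, and each user prefers those nearer to a hidden ideal point. If all users measure nearness in the same way, one may hope to learn their common metric by pooling a few answers from each.

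The main theorem of Wang, So, and Vinayak (2024), also presented by So (2024), rules this out for generic items. With at most $d$ comparisons per user, every Mahalanobis distance explains the data exactly.

Counting suggests why: each user supplies at most $d$ equations and brings $d$ new unknowns. But counting is not a proof, because the equations can be dependent. This happens whenever the queries contain a cycle, however generic the items are. One must then show that the equations remain consistent under the wrong metric. So we ask:

> *Can we see that the equations are consistent without analyzing their linear dependencies?*

We can, by working with items instead of equations. Each model assigns a score to every item. Two models give the same response to a pair exactly when the gap between their scores is the same at both items. It is therefore enough to equalize the gap along a spanning forest of the queries. The other queries follow because equality is transitive.

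**Contributions.**

1. We give a direct proof of the impossibility theorem (Section 3).
2. We show that its hypothesis exactly characterizes the item sets on which $d$ comparisons are always uninformative (Section 3.1).
3. We prove a slightly sharper form of the recombination guarantee from first principles (Section 4).

The proof of the impossibility theorem does not depend on the other two items.

### 1.1 Related work

Xu and Davenport (2020) introduced simultaneous metric and preference learning for one user. Canal et al. (2022) extended it to crowds and introduced the linear reparametrization used here. They study identifiability through the ranks of selection matrices. They also note that, in an identifiable system, a user with exactly $d$ measurements leaves the metric to be learned from the other users.

The impossibility theorem and the notion of generic pairwise relations are due to Wang et al. (2024), whose Appendix C contains the only earlier proof we know. That proof writes a linear system for the alternative pseudo-ideal point. It uses auxiliary results about comparison graphs to show that the coefficient matrix and the augmented matrix have equal rank, and concludes by the Rouché–Capelli theorem. (This summary of the appendix is from memory. The theorem statement is taken from their main text.)

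Passing to an acyclic subgraph is not a new idea, since their definition is built around it. Our simplification is to remove the rest of the argument: the two ranks, the linear relations arising from cycles, and the solvability criterion. Viewing comparisons as differences of a potential on a graph is classical; see Jiang et al. (2011) for its use in ranking.

In Section 4, the split into bias and noise follows So (2024). The Gaussian averaging step comes from Hsu et al. (2012), who also apply it to least squares.

## 2 Preliminaries

**The ideal point model.** Write $\mathrm{Sym}(\mathbb{R}^d)$ for the symmetric $d\times d$ matrices with the trace inner product, and $\mathrm{Sym}^+(\mathbb{R}^d)$ for the positive-definite ones. A matrix $M\in\mathrm{Sym}^+(\mathbb{R}^d)$ defines the Mahalanobis norm $\|x\|_M=\sqrt{x^\top Mx}$. When shown items $x,x'$, a user with ideal point $u$ gives the continuous response

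$$\psi_M(x,x';u)=\|x-u\|_M^2-\|x'-u\|_M^2 .$$

**Scores and designs.** For $A\in\mathrm{Sym}(\mathbb{R}^d)$ and $w\in\mathbb{R}^d$, define the *score* of an item $x$ by

$$s_{A,w}(x)=x^\top Ax+\langle w,x\rangle .$$

Following Canal et al. (2022), call $v=-2Mu$ the user's *pseudo-ideal point*. Expanding the squares gives $\psi_M(x,x';u)=s_{M,v}(x)-s_{M,v}(x')$.

**Definition 1.** The *design* of the item pairs $(x_i,x_i')_{i=1}^m$ is the linear map $D:\mathrm{Sym}(\mathbb{R}^d)\oplus\mathbb{R}^d\to\mathbb{R}^m$ given by

$$D(A,w)_i=s_{A,w}(x_i)-s_{A,w}(x_i').$$

Thus $D(M,v)$ lists the user's responses. Pairs may repeat, share items, or form cycles.

**Graphs.** A *forest* is an undirected graph without cycles. The *difference* of an edge joining $x$ and $x'$ is $x-x'$, with either orientation.

## 3 An impossibility result

The theorem concerns item sets with the following property.

**Definition 2** (Wang et al., 2024). A set $\mathcal X\subset\mathbb{R}^d$ has *generic pairwise relations* if every forest on $\mathcal X$ with at most $d$ edges has linearly independent edge differences.

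For such items, any change of metric can be concealed by moving the users.

**Theorem 3** (Wang et al., 2024, Theorem 3; So, 2024). *For each user $k\in\mathbb N$, let $v_k\in\mathbb{R}^d$, and let $D_k$ be a design of at most $d$ pairs whose set of items has generic pairwise relations. Then for all $M,M'\in\mathrm{Sym}(\mathbb{R}^d)$, there are $v_k'\in\mathbb{R}^d$ such that*

$$D_k(M,v_k)=D_k(M',v_k')\qquad\text{for all }k\in\mathbb N.$$

**Proof.** Fix $k$. Regard this user's pairs as edges of a graph on their items, and let $F$ be a maximal acyclic set of these edges. Put $f(x)=x^\top(M-M')x$. Since $F$ has at most $d$ edges, its differences are linearly independent, so some $w\in\mathbb{R}^d$ satisfies

$$\langle w,x-x'\rangle=f(x)-f(x')\qquad\text{for every edge }(x,x')\in F.$$

In other words, $h(x)=f(x)-\langle w,x\rangle$ has the same value at both ends of each edge of $F$, and so is constant on each component of $F$. By maximality of $F$, the two items of every queried pair $(x_i,x_i')$ lie in one component. Taking $v_k'=v_k+w$, we have $s_{M,v_k}-s_{M',v_k'}=h$, and hence

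$$D_k(M,v_k)_i-D_k(M',v_k')_i=h(x_i)-h(x_i')=0.\qquad\blacksquare$$

This statement covers both earlier versions. As in the paper of Wang et al., genericity is required only within each user's items. As in the talk of So, $M'$ may be any symmetric matrix.

When $M'$ is positive definite, the ideal points $u_k'=-\tfrac12(M')^{-1}v_k'$ reproduce every response under the metric $M'$. Binary or noisy feedback generated from the continuous responses therefore has the same distribution under both models.

The proof never uses that $f$ is quadratic. The same argument shows that a free linear term in each user's score conceals an arbitrary change in the shared part of the score.

### 3.1 Which item sets are covered?

So (2024) also states the theorem for "almost all" item sets. That form follows from Theorem 3 and the next fact, since generic pairwise relations pass to subsets.

**Proposition 4** (cf. Wang et al., 2024, Proposition C.3). *For Lebesgue-almost every $(x_1,\dots,x_N)\in(\mathbb{R}^d)^N$, the set $\{x_1,\dots,x_N\}$ has generic pairwise relations. The same holds almost surely for a countable random family in which every finite subfamily has a joint density.*

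Theorem 3 also has a converse. On any other item set, a single user can rule out some metrics with at most $d$ responses.

**Proposition 5.** *Suppose $\mathcal X\subset\mathbb{R}^d$ does not have generic pairwise relations. Then there is a design $D$ of at most $d$ pairs from $\mathcal X$ with the following property. For every $M\in\mathrm{Sym}^+(\mathbb{R}^d)$, there is $M'\in\mathrm{Sym}^+(\mathbb{R}^d)$ such that*

$$D(M,v)\ne D(M',v')\qquad\text{for all }v,v'\in\mathbb{R}^d.$$

Both propositions are proved in Appendix A.

## 4 Approximate recovery from subspace metrics

When many items lie in low-dimensional subspaces, Wang et al. (2024) estimate the metric on each subspace and recombine the estimates by least squares. We now turn to their guarantee for the recombination step.

**Setting.** Let $V_1,\dots,V_n\subset\mathbb{R}^d$ be subspaces with orthonormal bases $B_i\in\mathbb{R}^{d\times r_i}$. Assume that $\{xx^\top:x\in V_1\cup\dots\cup V_n\}$ spans $\mathrm{Sym}(\mathbb{R}^d)$. Define

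$$\Pi(A)=(B_i^\top AB_i)_{i=1}^n,\qquad \sigma=\min_{\|A\|_F=1}\|\Pi(A)\|,$$

where $A\in\mathrm{Sym}(\mathbb{R}^d)$ and $\bigoplus_i\mathrm{Sym}(\mathbb{R}^{r_i})$ carries the sum of the trace inner products. If $\Pi(A)=0$, then $A$ is orthogonal to all the spanning matrices $xx^\top$, so $A=0$. Hence $\sigma>0$.

Fix $M\in\mathrm{Sym}^+(\mathbb{R}^d)$, with subspace metrics $Q=(Q_i)_i=\Pi(M)$. Given symmetric estimates $\hat Q=(\hat Q_i)_i$, set

$$\hat M_{\mathrm{OLS}}=\operatorname*{arg\,min}_{A\in\mathrm{Sym}(\mathbb{R}^d)}\|\hat Q-\Pi(A)\|,\qquad \hat M=\operatorname*{arg\,min}_{A\succeq0}\|\hat M_{\mathrm{OLS}}-A\|_F .$$

**Theorem 6.** *Suppose the $\hat Q_i$ are independent, with $\|\mathbb E\hat Q_i-Q_i\|_F\le\gamma$ and $\|\hat Q_i-\mathbb E\hat Q_i\|_F\le\varepsilon$ almost surely. For every $p\in(0,1]$, with probability at least $1-p$,*

$$\|\hat M-M\|_F\le\frac1\sigma\left(\gamma\sqrt n+2\varepsilon\sqrt{d^2\log2+\log\tfrac1p}\right).$$

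**Proof.** Let $P$ be the orthogonal projection onto the range of $\Pi$, which has dimension $L=d(d+1)/2$. Let $Z=\hat Q-\mathbb E\hat Q$. Least squares gives $\Pi(\hat M_{\mathrm{OLS}})=P\hat Q$. Projection onto the closed convex cone $\{A\succeq0\}$ does not increase the distance to its member $M$. Therefore

$$\sigma\|\hat M-M\|_F\le\|\Pi(\hat M_{\mathrm{OLS}}-M)\|=\|P(\hat Q-Q)\|\le\gamma\sqrt n+\|PZ\|.$$

It remains to bound $\|PZ\|$, and we may assume $\varepsilon>0$. By convexity, a centered real random variable $\xi$ with $|\xi|\le b$ satisfies $\mathbb Ee^\xi\le\cosh b\le e^{b^2/2}$ (Hoeffding, 1963). Independence then gives, for every fixed $a=(a_i)_i$,

$$\mathbb Ee^{\langle a,Z\rangle}=\prod_i\mathbb Ee^{\langle a_i,Z_i\rangle}\le e^{\varepsilon^2\|a\|^2/2}.$$

Let $g$ be a standard Gaussian vector in the range of $\Pi$, independent of $Z$. Exchanging the two expectations,

$$\mathbb E_Z\,e^{\|PZ\|^2/(4\varepsilon^2)}=\mathbb E_Z\,\mathbb E_g\,e^{\langle g,Z\rangle/(\sqrt2\,\varepsilon)}\le\mathbb E_g\,e^{\|g\|^2/4}=2^{L/2}\le2^{d^2}.$$

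By Markov's inequality, $\|PZ\|^2\le4\varepsilon^2\big(d^2\log2+\log\frac1p\big)$ with probability at least $1-p$. $\blacksquare$

**Comparison with the original bound.** Since $d^2\log2+\log\frac1p\le d^2\log\frac{2d}{p}$, Theorem 6 implies the guarantee stated by So (2024),

$$\|\hat M-M\|_F\le\frac c\sigma\left(\gamma\sqrt n+\varepsilon d\sqrt{\log\tfrac{2d}p}\right),$$

with $c=2$. If the spread assumption is replaced by $\|\hat Q_i-Q_i\|_F\le\varepsilon$, then $\|Z_i\|_F\le2\varepsilon$, and $c=4$ suffices.

## 5 Conclusion

The impossibility theorem rests on one observation. A user's pseudo-ideal point can absorb any change of scores along a forest with independent differences, and the responses on a spanning forest determine all the others. By Proposition 5, this accounts for every item set on which $d$ comparisons are always uninformative.

Like the original theorem, our argument allows ideal points anywhere in $\mathbb{R}^d$. It does not address what can be learned when they are bounded or drawn from a restricted family of distributions.

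## Appendix A: Proofs for Section 3.1

### A.1 Proof of Proposition 4

Fix a forest with $t\le d$ edges on the item indices. The Gram determinant of its differences is a polynomial in the item coordinates. This polynomial is nonzero: root each tree and place its vertices outward from the root, so that the $t$ differences are the standard basis vectors $e_1,\dots,e_t$.

A nonzero polynomial vanishes only on a Lebesgue-null set. There are at most countably many such forests, and the edges of each involve finitely many items. Both claims follow by taking the union of the exceptional sets. $\blacksquare$

### A.2 Proof of Proposition 5

Call a forest on $\mathcal X$ *dependent* if it has at most $d$ edges and linearly dependent differences. We ignore isolated vertices. If some star is dependent, let $F$ be a dependent star with the fewest edges. Otherwise, let $F$ be a dependent forest with the fewest edges.

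Let $D$ be the design of the edges $(x_i,x_i')_{i=1}^t$ of $F$. A single edge has nonzero difference, so $2\le t\le d$. By minimality, there is a relation $\sum_ic_i(x_i-x_i')=0$ with every $c_i\ne0$. Thus

$$\langle c,D(0,z)\rangle=0\qquad\text{for all }z\in\mathbb{R}^d.\tag{1}$$

Fix a leaf $a$ of $F$. We split the other vertices into sets $S_1,S_2$ so that, for $j=1,2$, the star joining $a$ to $S_j$ has independent differences.

- If $F$ is a star, split its $t$ other vertices into two nonempty sets. Each resulting star has fewer than $t$ edges, so it is independent by minimality.
- Otherwise no star is dependent. There are at most $2d-1$ other vertices, and we split them into two sets of size at most $d$.

By this independence, there are affine functions $\ell_1,\ell_2$ with $\ell_j(a)=1$ and $\ell_j=0$ on $S_j$. Their product equals $1$ at $a$ and $0$ at every other vertex of $F$. It has degree at most two, so it equals $s_{A,w}$ plus a constant for some $A\in\mathrm{Sym}(\mathbb{R}^d)$ and $w\in\mathbb{R}^d$. If $i$ indexes the unique edge at $a$, then

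$$\langle c,D(A,w)\rangle=\pm c_i\ne0.$$

Given $M\in\mathrm{Sym}^+(\mathbb{R}^d)$, choose $\tau>0$ small enough that $M'=M+\tau A$ is positive definite. By linearity and (1), for all $v,v'\in\mathbb{R}^d$,

$$\langle c,\,D(M',v')-D(M,v)\rangle=\tau\langle c,D(A,w)\rangle\ne0.\qquad\blacksquare$$
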